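# LOCAL STEP-SIZE RULES FOR DISTRIBUTED OPTIMIZATION WITH TWO-WAY COMMUNICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the distributed gradient algorithm of Tsitsiklis and Athans, decisions travel one way and derivatives the other. Their convergence condition limits each step-size by the round-trip times of other decision makers. We determine the price of using only one's own round-trip time T, when the cost is a sum of smooth convex terms and attains its minimum. The best such step-size is of order 1/T if either kind of message has constant delays throughout the network. It is of order 1/(T log T) if both kinds have varying delays and decisions arrive in order, and of order 1/T² if decisions may overtake one another. The lower bounds are explicit quadratic examples. In the logarithmic case, the leading constant is determined within a factor of four.

## 1. Introduction

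We ask how much one member of an organization must slow down because another is poorly connected. The setting is that of [Tsitsiklis and Athans, 1983]. The organization minimizes

$$J(x)=\sum_k J^k(x_1,\dots,x_M). \tag{1.1}$$

Decision maker i controls $x_i$ and adjusts it with step-size $\gamma_i$. He reports it to the holder of $J^k$, whose copy is at most $P^{ik}$ steps old. He receives in return a value of $\partial J^k/\partial x_i$ which is at most $Q^{ki}$ steps old. Call $T_i^k=1+P^{ik}+Q^{ki}$ the *round-trip time*. If $K^k_{ij}$ bounds the second derivatives of $J^k$, Theorem 3.1 of that paper gives convergence when

$$\frac{2}{\gamma_i}>\sum_{k,j}K^k_{ij}\,(T_i^k+T_j^k-1)\qquad\forall i. \tag{1.2}$$

Its authors leave open how far their condition is from being necessary.

The term $T_i^k$ is to be expected. The term $T_j^k$ belongs to somebody else, and it has two drawbacks:

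(1) A decision maker with no delays must use a step-size of order 1/T if he is strongly coupled to one colleague with round-trip time T.

(2) He must know the delays of his colleagues.

We therefore study *local rules*

$$\gamma_iL_i\,\phi(T_i)\le 1,\qquad L_i=\sum_{k,j}K^k_{ij},\qquad T_i=\max_kT_i^k. \tag{1.3}$$

Suppose that the terms are convex and that J attains its minimum. We show that the least order of $\phi$ which guarantees convergence in every organization is as follows.

| Decision messages | Derivative delays constant | Derivative delays varying |
|---|---|---|
| constant delays | $T$ | $T$ |
| varying delays, in order | $T$ | $T\log T$ |
| varying delays, any order | $T$ | $T^2$ |

The last two entries of the right column are the main results.

## 2. Known Convergence Conditions and Related Methods

Earlier work falls into two groups.

**A. Constant Delays**

Rules of the form (1.3), with $\phi$ linear, are familiar in congestion control. For linearized dynamics they were conjectured by Johari and Tan [2001], and established in continuous time by Massoulié [2002] and Vinnicombe [2000]. Global results for particular nonlinear protocols include [Papachristodoulou, 2004; Papachristodoulou and Peet, 2008]. We claim no novelty for the upper left entry of the table. Our examples show that no linear rule, whatever its constant, survives periodic communications.

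**B. Varying Delays**

Sun, Hannah and Yin [2017] use step-sizes inversely proportional to the largest delay in the system. Ubl and Hale [2022] give locally chosen step-sizes for projected block descent. Their condition involves the total delay from j to i and back, so it has the form (1.2). Even, Hendrikx and Massoulié [2021] use the delays in a neighborhood, for randomized gossip. None of these conditions distinguishes messages which arrive in order from messages which do not.

Several of our tools are borrowed. The logarithm comes from triangular truncation [Kwapień and Pełczyński, 1970], which Oswald [1994] used to construct slow instances of relaxation methods. The convergence proofs use passivity, as in [Wen and Arcak, 2004], multipliers of the kind in [Zames and Falb, 1968; Cho and Narendra, 1968], and the continuation method of [Megretski and Rantzer, 1997].

## 3. The Algorithm and Its Safe Rules

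**Assumption:** There are finitely many terms $J^k$. Each is twice continuously differentiable, with $|\partial_i\partial_jJ^k|\le K^k_{ij}=K^k_{ji}$ everywhere. Their sum J attains its minimum.

Let $L_i^k=\sum_jK^k_{ij}$, so that $\nabla^2J^k\preceq\operatorname{diag}_i(L_i^k)$. A *link* is a pair (i,k) with $L_i^k>0$. For any other pair, $\partial_iJ^k$ is constant and we take the delays to be zero. A decision maker without links never moves, and we ignore his variable.

A *schedule* consists of maps $p^{ik},q^{ki}:\mathbb Z\to\mathbb Z$ with

$$0\le n-p^{ik}(n)\le P^{ik},\qquad 0\le n-q^{ki}(n)\le Q^{ki}.$$

These two differences are the *decision delay* and the *derivative delay*. Constant delays may differ from link to link. Decisions arrive *in order* if every $p^{ik}$ is nondecreasing. Define

$$y_i^k(n)=x_i(p^{ik}(n)),\qquad g_i^k(n)=\partial_iJ^k(y^k(n)),\qquad \lambda_i(n)=\sum_kg_i^k(q^{ki}(n)). \tag{3.1}$$

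Given an initial history $x(n)$, $n\le0$, the algorithm is

$$x_i(n+1)=x_i(n)-\gamma_i\lambda_i(n),\qquad n\ge0, \tag{3.2}$$

with $\gamma_i>0$. It *converges* if $\nabla J(x(n))\to0$ for every initial history. A positive function $\phi$ is *safe* for a class of schedules if (1.3), imposed for all i, implies convergence for every organization with convex terms and every schedule in the class.

**Theorem 3.1:**

(a) Consider the schedules with all decision delays constant, or those with all derivative delays constant. The rule $\phi(T)=cT$ is safe for every $c>1$. Even if all delays are constant, every safe rule has $\phi(T)>T/\pi$.

(b) Consider the schedules in which decisions arrive in order. There is a safe rule with $\phi(T)\sim\frac1\pi T\ln T$, and every safe rule satisfies

$$\liminf_{T\to\infty}\frac{\phi(T)}{T\ln T}\ge\frac1{4\pi}.$$

(c) Consider all schedules. The rule $\phi(T)=cT^2$ is safe for every $c>1$, and every safe rule satisfies

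$$\liminf_{T\to\infty}\frac{\phi(T)}{T^2}\ge\frac1{128\,\phi(2)}.$$

Section 4 proves the lower bounds and Section 5 the upper bounds. Two remarks may help in reading the theorem.

1. The order of the derivative messages does not affect the table. It is arbitrary in the upper bounds and is preserved in all the examples.

2. If all round-trip times are equal, (1.2) allows step-sizes of order 1/T. The extra factors in (b) and (c) are the price of letting well-connected decision makers keep their speed.

## 4. Organizations Which Diverge

We write $\mathrm i=\sqrt{-1}$.

### Periodic Polling

In the first example, messages take no time to travel. The slow decision makers are polled in turn. Each reports his decision and receives a derivative at once.

**Theorem 4.1:** Fix $\alpha>0$ and $a>2\pi$. For every large multiple N of 4, put $\tau=\lceil(\ln N)^4/\alpha\rceil$ and $b=N\tau$. There is an organization with one convex quadratic term, consisting of

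(i) N fast decision makers, with no delays, $L_i=o(1)$ and step-size $\alpha$;

(ii) N slow decision makers, each polled every b steps, with $L_i=1+o(1)$ and step-size $\gamma=a/(b\ln b)$,

for which $\nabla J(x(n))$ is unbounded from a constant initial history.

**Proof:** *The cost.* Let $\Omega=\{e^{2\pi\mathrm il/N}:|l|\le N/4\}$, and let $\Omega'$ consist of the other N-th roots of unity. With indices modulo N, the matrix

$$\Pi_{jl}=\frac1N\sum_{\zeta\in\Omega'}\zeta^{j-l}$$

is a real orthogonal projection. Summing the geometric series gives $|\Pi_{j,j-t}|\le1/(N\sin(\pi t/N))$ for $0<t<N$. Its absolute row sums are therefore $O(\ln N)$.

Denote the slow variables by $x\in R^N$ and the fast ones by $v\in R^N$. With $\epsilon=(\ln N)^{-2}$, let one fast decision maker hold the cost

$$J(x,v)=\tfrac12|x-\epsilon\Pi v|^2.$$

The absolute row sums of its Hessian are as stated.

*The dynamics.* At time $m\tau$, $m\in\mathbb Z$, poll the slow decision maker $j\equiv m$. Both of his maps p and q give the time of his latest poll. Let $y(n)$ be the vector of reported slow decisions, and let $g(n)=y(n)-\epsilon\Pi v(n)$ be the vector of their derivatives. The fast update is $v(n+1)=v(n)+\alpha\epsilon\Pi g(n)$, so

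$$g(n+1)=(I-\alpha\epsilon^2\Pi)g(n)+y(n+1)-y(n). \tag{4.1}$$

Start from $x=e_0$, $v=0$, where $e_j$ denotes a unit vector. At time $m\tau>0$, the vector y jumps by some multiple $d_me_m$. Put $d_0=1$, to account for $g(0)=e_0$. With $\eta=\gamma b$, we have

$$d_m=0\quad(0<m<N),\qquad d_{m+N}=-\eta\,g_m(m\tau)\quad(m\ge0). \tag{4.2}$$

Let $\beta=(1-\alpha\epsilon^2)^\tau$, which lies in $[0,1/e]$ for large N. Since $(I-\alpha\epsilon^2\Pi)^{t\tau}=I-\Pi+\beta^t\Pi$, equation (4.1) gives

$$g_m(m\tau)=\sum_{t=0}^mc_td_{m-t},\qquad c_t=\frac1N\sum_{\zeta\in\Omega}\zeta^t+\frac{\beta^t}N\sum_{\zeta\in\Omega'}\zeta^t.$$

The power series $d(\xi)=\sum d_m\xi^m$ and $c(\xi)=\sum c_t\xi^t$ thus satisfy

$$d(\xi)\,\big(1+\eta\xi^Nc(\xi)\big)=1, \tag{4.3}$$

where, for $|\xi|<1$,

$$c(\xi)=\frac1N\sum_{\zeta\in\Omega}\frac1{1-\zeta\xi}+\frac1N\sum_{\zeta\in\Omega'}\frac1{1-\beta\zeta\xi}. \tag{4.4}$$

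*A zero inside the unit disc.* Put $\xi=-\mathrm ie^{-w/N}$, with w in a compact subset of $\operatorname{Re}w>0$. Then $|\xi|<1$ and $\xi^N=e^{-w}$. The second term of (4.4) has modulus at most 2.

In the first term, $\zeta\xi$ runs through $e^{-(w+2\pi\mathrm il)/N}$, $0\le l\le N/2$. The function $1/(1-e^{-t})-1/t$ is bounded on $|t|\le4$. Hence, uniformly in w,

$$c(\xi)=\sum_{l=0}^{N/2}\frac1{w+2\pi\mathrm il}+O(1)=\frac{\ln N}{2\pi\mathrm i}+O(1).$$

Because $\eta\ln N\to a$, it follows that

$$1+\eta\xi^Nc(\xi)\longrightarrow1+\frac a{2\pi\mathrm i}e^{-w}.$$

The limit vanishes at $w=\ln(a/2\pi)+\mathrm i\pi/2$, which has positive real part. By Hurwitz's theorem, $1+\eta\xi^Nc(\xi)$ has a zero in $|\xi|<1$ for all large N.

If $(d_m)$ were bounded, (4.3) would hold throughout the disc and would exclude such a zero. By (4.2), $g_m(m\tau)$ is therefore unbounded. Decision maker m has just reported at time $m\tau$, so this quantity is the true derivative $\partial J/\partial x_m$ at that time. ∎

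### Overtaking Messages

The second example needs only three variables.

**Theorem 4.2:** Fix $\alpha>0$. For every large even P, there is an organization with one convex quadratic term in three variables, all with $L_i\le4$, such that:

(i) two decision makers have round-trip time 2 and step-size $\alpha$;

(ii) the third has round-trip time $P+2$ and step-size $\gamma=(8+o(1))/(\alpha P^2)$;

(iii) the gradient grows exponentially from a suitable initial history.

**Proof:** Let $\epsilon=2/(\alpha P)<1$. A fourth decision maker holds the cost

$$J=\tfrac12(x-z_1-z_2)^2+\tfrac12(x-\epsilon z_1+\epsilon z_2)^2,$$

whose Hessian has absolute row sums at most 4. He sees $z_1$ and $z_2$ without delay. Values of x sent at even times reach him at once, and those sent at odd times take P steps. His copy is thus $y(n)=x(n)$ for even n and $y(n)=x(n-P)$ for odd n. He sends derivatives to the owners of x and $z_1$ at even times, and to the owner of $z_2$ at odd times. These arrive at once.

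For $\delta>0$, define $h(2m)=(1+2\delta)^m$ and $h(2m+1)=(1+\delta)h(2m)$. We seek a solution

$$x(n)=h(n),\qquad z_1(n)=Z_1h(n),\qquad z_2(n)=Z_2h(n-1).$$

Let $u_n$ and $v_n$ be the values of $y-z_1-z_2$ and $y-\epsilon z_1+\epsilon z_2$ at time n. All quantities are multiplied by $1+2\delta$ every two steps. The update equations therefore reduce to

$$\delta Z_1=\alpha(u_0+\epsilon v_0),\qquad\delta Z_2=\alpha(u_1-\epsilon v_1),\qquad\delta=-\gamma(u_0+v_0). \tag{4.5}$$

The first two equations are linear in $Z_1,Z_2$. At $\delta=0$ they are nonsingular and give $Z_1+Z_2=1$, $Z_1-Z_2=1/\epsilon$. They consequently have a smooth solution for small $\delta$.

For fixed n, $h(n)=1+n\delta+O(\delta^2)$. Hence both $u_1-u_0$ and $v_1-v_0$ equal $-P\delta+O(\delta^2)$. Adding and subtracting the first two equations, and letting $\delta\to0$, we find

$$\frac{2u_0}\delta\to\frac1\alpha+P(1-\epsilon),\qquad\frac{2\epsilon v_0}\delta\to\frac1{\alpha\epsilon}-P(1-\epsilon).$$

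Therefore

$$-\frac{u_0+v_0}\delta\to\frac{P(1-\epsilon)^2}{2\epsilon}-\frac{1+\epsilon^{-2}}{2\alpha}=\frac{\alpha P^2}8+O(P).$$

For each large P, take $\delta>0$ small and define $\gamma$ by the third equation of (4.5). This gives (ii). At time 2m, the true derivative with respect to x is $-(\delta/\gamma)(1+2\delta)^m$. ∎

### Proof of the Lower Bounds in Theorem 3.1

For (a), we use the classical example of [Levin and May, 1976]. With $J=x^2/2$ and constant delays, the algorithm is $x(n+1)=x(n)-\gamma x(n-T+1)$. It has the solution $\cos(\pi n/(2T-1))$ when $\gamma=2\sin(\pi/(4T-2))$, and this step-size is at most $\pi/T$.

For (b), apply Theorem 4.1 with $\alpha=1/\phi(1)$ and the largest N for which $2b-1\le T$. Then $b\sim T/2$. Enlarge the delay bounds of the slow decision makers so that $T_i=T$. The fast ones obey (1.3), so a slow one must violate it. Thus $\phi(T)\ge(1-o(1))T\ln T/(2a)$ for every $a>2\pi$.

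For (c), apply Theorem 4.2 with $\alpha=1/(4\phi(2))$ and the largest even $P\le T-2$. The same reasoning gives $4\gamma\phi(T)>1$. ∎

## 5. Matching Convergence Conditions

Write $x^+(n)=x(n+1)$ and $s=x^+-x$. For any sequence x, (3.1) implies

$$|\partial_iJ(x(n))-\lambda_i(n)|\le\sum_{k,j}K^k_{ij}\sum_{t=1}^{Q^{ki}+P^{jk}}|s_j(n-t)|. \tag{5.1}$$

To prove convergence, it therefore suffices to show that $\sum_{n\ge0}|s(n)|^2<\infty$. Fix an integer $n_0>\max P^{ik}+\max Q^{ki}$. The letter c denotes constants which may change from line to line.

### Arbitrary Schedules

The first bound is the standard descent argument with unequal weights. It does not need convexity.

**Theorem 5.1:** If $\gamma_iL_iT_i^2<1$ for all i, the algorithm converges.

**Proof:** Let $a_i^2=\sum_{-n_0\le n<N}s_i(n)^2$. Sum the inequality

$$J(x(n+1))-J(x(n))\le\sum_i\Big(\partial_iJ(x(n))s_i(n)+\tfrac12L_is_i(n)^2\Big)$$

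over $0\le n<N$. By (5.1) and Cauchy–Schwarz,

$$\sum_i\frac{a_i^2}{\gamma_i}\le c+\frac12\sum_iL_ia_i^2+\sum_{k,i,j}K^k_{ij}(Q^{ki}+P^{jk})a_ia_j,$$

with c independent of N. Exchange i and j in the terms containing P. The last sum is then at most

$$\sum_{k,i,j}K^k_{ij}(T_i-1)a_ia_j\le\frac12\sum_iL_i\big((T_i-1)^2+1\big)a_i^2.$$

Hence $\sum_i(1/\gamma_i-L_iT_i^2)a_i^2\le c$. ∎

### A Reduction for Convex Terms

From now on all terms are convex. Translate a minimizer of J to 0, and subtract from each $J^k$ its affine part at 0. The subtracted gradients sum to zero, so the algorithm is unchanged, and now $\nabla J^k(0)=0$.

Theorem 2.1.5 of [Nesterov, 2004], in rescaled coordinates, states that

$$J^k(b)-J^k(a)\le\nabla J^k(b)\cdot(b-a)-\sum_i\frac{(\partial_iJ^k(b)-\partial_iJ^k(a))^2}{2L_i^k}. \tag{5.2}$$

Sums with $L_i^k$ in the denominator run over links. Adding the same inequality with a and b exchanged gives

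$$\sum_i\frac{(\partial_iJ^k(b)-\partial_iJ^k(a))^2}{L_i^k}\le(\nabla J^k(b)-\nabla J^k(a))\cdot(b-a). \tag{5.3}$$

Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$. For an arbitrary sequence x, define its *residual* by $f_i=s_i/\gamma_i+\lambda_i$. We shall prove estimates of the form

$$\|s\|^2\le c\,\big(\|f\|^2+|\langle f,x^+\rangle|\big)\qquad\forall x\in\ell^2. \tag{5.4}$$

For $0\le\theta\le1$, let $O_\theta$ be the organization with terms $\theta J^k$ on the given schedule, together with the term $\frac{1-\theta}2\sum_iL_ix_i^2$ on links without delay. It has the same numbers $L_i$.

**Lemma 5.2:** Suppose that $\gamma_iL_i<1$ for all i, and that (5.4) holds in every $O_\theta$, $\theta<1$, with a common constant. Then the original algorithm converges.

**Proof:** Let $F_\theta x$ be the residual in $O_\theta$. For $x\in\ell^2$ and $f=F_\theta x$, (5.1) gives

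$$\|\theta\nabla J(x)+(1-\theta)\operatorname{diag}(L_i)x\|\le c(\|f\|+\|s\|).$$

Since $x\cdot\nabla J(x)\ge0$, we obtain $(1-\theta)\|x\|\le c(\|f\|+\|s\|)$. Together with (5.4), this yields

$$\|x\|\le c_1(1-\theta)^{-2}\|F_\theta x\|. \tag{5.5}$$

If f vanishes for $n<-n_0$, the equation $F_\theta x=f$ has a unique solution vanishing for $n\le-n_0$, obtained by recursion. Call $\theta$ *good* if this solution is in $\ell^2$ whenever f is. The value 0 is good, because $0<\gamma_iL_i<1$.

Let $\theta<1$ be good, and let x be any sequence vanishing for $n\le-n_0$. Replacing its residual by zero after time N does not change x up to time N. Hence (5.5) also holds for the norms $\|\cdot\|_N$ restricted to $n\le N$. Moreover,

$$\|F_\theta x-F_{\theta'}x\|_N\le c_2|\theta-\theta'|\,\|x\|_N.$$

It follows that $\theta'$ is good whenever $c_1c_2|\theta-\theta'|<(1-\theta)^2$. Every $\theta<1$ is reached from 0 in finitely many such steps.

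Now take a run of (3.2). We may set $x(n)=0$ for $n\le-n_0$ without changing its future. Then $f=F_1x$ has finite support. As $\theta\uparrow1$, the solutions of $F_\theta x^\theta=f$ converge to x at each time, so $\langle f,(x^\theta)^+\rangle$ remains bounded. By (5.4) and Fatou's lemma, $s\in\ell^2$. ∎

The hypotheses of the next two theorems pass to $O_\theta$ with no loss of slack. It is therefore enough to prove (5.4) with a constant depending only on M, the $\gamma_i$, the $L_i$ and that slack.

Let $Du(n)=u(n)-u(n-1)$. If $x\in\ell^2$, then $y_i^k,g_i^k\in\ell^2$. Summing (5.2) along $y^k$ gives

$$\sum_{i,k}\frac{\|Dg_i^k\|^2}{2L_i^k}\le\sum_{i,k}\langle g_i^k,Dy_i^k\rangle. \tag{5.6}$$

Also, if $\sigma(n)-n$ always lies in $[-H,0]$, or always in $[0,H]$, the triangle inequality gives

$$\|u\circ\sigma-u\|\le H\|Du\|. \tag{5.7}$$

### Constant Delays in One Direction

**Theorem 5.3:** Let the terms be convex. Suppose that all derivative delays are constant, or that all decision delays are constant. If $\gamma_iL_iT_i<1$ for all i, the algorithm converges.

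**Proof:** We may take the constant delays to equal their bounds.

*Constant derivative delays.* Put $V_i^2=\sum_k\|g_i^k\|^2/L_i^k$. Then $\sum_k\|g_i^k\|\le\sqrt{L_i}V_i$, and

$$\|s_i\|\le\gamma_i\big(\|f_i\|+\sqrt{L_i}V_i\big). \tag{5.8}$$

Apply (5.3) with $a=0$ and $b=y^k(n)$, and sum. Shift both factors of each inner product by $Q^{ki}$. The shifted $y_i^k$ lags $x_i^+$ by at most $T_i$, so (5.7) gives

$$\sum_iV_i^2\le\sum_{i,k}\langle g_i^k,y_i^k\rangle\le\sum_i\Big(\langle\lambda_i,x_i^+\rangle+T_i\sqrt{L_i}V_i\|s_i\|\Big).$$

Here $\lambda_i=f_i-s_i/\gamma_i$ and $\langle s_i,x_i^+\rangle=\frac12\|s_i\|^2\ge0$. Using (5.8), we get

$$\sum_i(1-\gamma_iL_iT_i)V_i^2\le\langle f,x^+\rangle+c\|f\|\,|V|.$$

This and (5.8) imply (5.4).

*Constant decision delays.* Now put

$$V_i^2=\sum_k\frac{\|Dg_i^k\|^2}{L_i^k},\qquad R_i(n)=\sum_kg_i^k(n+P^{ik}+1),\qquad d_i=R_i-\lambda_i.$$

Then $\|DR_i\|\le\sqrt{L_i}V_i$, $\|d_i\|\le T_i\sqrt{L_i}V_i$, and $s_i=\gamma_i(f_i+d_i-R_i)$.

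Apply (5.3) at consecutive times. Since $Dy_i^k(n)=s_i(n-P^{ik}-1)$ and $\langle DR_i,R_i\rangle\ge0$,

$$\sum_iV_i^2\le\sum_i\langle DR_i,s_i\rangle\le\sum_i\gamma_iL_iT_iV_i^2+c\|f\|\,|V|.$$

Thus $|V|\le c\|f\|$, and so $\|d\|\le c\|f\|$. Finally, (5.6) gives $\sum_i\langle R_i,s_i\rangle\ge0$, that is,

$$\sum_i\|s_i\|^2/\gamma_i\le\langle f+d,s\rangle.$$

Hence $\|s\|\le c\|f\|$. ∎

### Decisions Which Arrive in Order

The two proofs above measure g by $\|g\|$ and by $\|Dg\|$. When both delays vary, we need a norm halfway between them.

Write $\hat u(\omega)=\sum_nu(n)e^{-\mathrm i\omega n}$ and $S=2\sin(\omega/2)$, for $0<\omega<2\pi$. Define

$$[u,v]=\frac4\pi\sum_{m<n}\frac{(u(n)-u(m))(v(n)-v(m))}{4(n-m)^2-1}=\frac1{2\pi}\int_0^{2\pi}S\,\hat u\,\overline{\hat v}\,d\omega,$$

and $[u]^2=[u,u]$. The two expressions agree by Parseval's identity and the Fourier series

$$|\sin t|=\frac8\pi\sum_{h\ge1}\frac{\sin^2ht}{4h^2-1}.$$

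The weights in the first expression are positive, so (5.3) implies

$$\sum_{i,k}\frac{[g_i^k]^2}{L_i^k}\le\sum_{i,k}[g_i^k,y_i^k]. \tag{5.9}$$

**Lemma 5.4:** Let $H\ge1$ be an integer, and let $\sigma:\mathbb Z\to\mathbb Z$. Suppose that all values of $\sigma(n)-n$ lie in an interval of length B contained in $[-H,0]$ or in $[0,H]$. Then, for $u\in\ell^2$,

$$\|u\circ\sigma-u\|\le\frac{\sqrt{B\ln5H}+\sqrt{18H}}{\sqrt\pi}\,[u].$$

**Proof:** Let $\chi=\frac2\pi\arctan(HS)$, and write $u=v+w$ with $\hat v=\chi\hat u$. We have

$$\chi^2\le\chi\le\frac{2HS}\pi,\qquad(1-\chi)^2\le1-\chi\le\frac2{\pi HS}.$$

With (5.7), these show that $\|v\|$ and $\|w\circ\sigma-w\|$ are each at most $\sqrt{2H/\pi}\,[u]$.

It remains to bound $\|v\circ\sigma\|$. Let $\kappa$ be the sequence with transform

$$\hat\kappa=\frac\chi S=\frac2\pi\int_{1/H}^\infty\frac{da}{a^2+S^2}.$$

The inverse transform of $1/(a^2+S^2)$ is $\rho_a^{|t|}/(a\sqrt{a^2+4})$, for some $0<\rho_a<1$. Thus $\kappa(t)$ is positive, even and decreasing in $|t|$, and

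$$\sum_t\kappa(t)=\frac{2H}\pi,\qquad\kappa(0)=\frac{\operatorname{arsinh}2H}\pi\le\frac{\ln5H}\pi.$$

The preimage under $\sigma$ of h consecutive integers has at most $h+B$ elements. The upper level sets of $\kappa$ are intervals. Integrating over the levels gives, for every n,

$$\sum_m\kappa(\sigma(n)-\sigma(m))\le\sum_t\kappa(t)+B\kappa(0)\le\Lambda:=\frac{2H+B\ln5H}\pi.$$

For any finitely supported z, Cauchy–Schwarz in the frequency domain and $\chi^2\le\chi$ yield

$$\langle z,v\circ\sigma\rangle^2\le[u]^2\sum_{m,n}z(m)z(n)\,\kappa(\sigma(n)-\sigma(m))\le\Lambda[u]^2\|z\|^2.$$

Hence $\|v\circ\sigma\|\le\sqrt\Lambda\,[u]$. Adding the three bounds proves the lemma. ∎

The *jitter* $B_i^k$ of a link is the range (maximum minus minimum) of its decision delay plus the range of its derivative delay. Always $B_i^k<T_i^k$. Put

$$\psi(T,B)=\frac1\pi\Big(\sqrt{B\ln5T}+\sqrt{18T}\Big)^2.$$

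**Theorem 5.5:** Let the terms be convex and let decisions arrive in order. The algorithm converges if

$$\frac1{\gamma_i}>\sum_{k,j}K^k_{ij}\,\psi(T_i^k,B_i^k)\qquad\forall i. \tag{5.10}$$

**Proof:** Let A be the operator with Fourier multiplier $1+\mathrm ie^{-\mathrm i\omega/2}$ on $(0,2\pi)$. It is the identity plus a discrete Hilbert transform, and it preserves real sequences. Its multiplier has real part $1+S/2$ and squared modulus $2+S$. The multiplier of D is $\mathrm iSe^{-\mathrm i\omega/2}$. Consequently,

$$\langle Ag,Dy\rangle=\langle g,Dy\rangle+[g,y],\qquad[Ag]^2=2[g]^2+\|Dg\|^2.$$

Put $u_i^k=Ag_i^k$ and $E_i^2=\langle As_i,s_i\rangle$. The same multiplier identities give

$$[g_i^k]\le[u_i^k]/\sqrt2,\qquad\|s_i\|\le E_i,\qquad\|A^*s_i\|=\sqrt2E_i. \tag{5.11}$$

Adding (5.6) and (5.9), we obtain

$$\sum_{i,k}\frac{[u_i^k]^2}{2L_i^k}\le\sum_{i,k}\langle u_i^k,Dy_i^k\rangle. \tag{5.12}$$

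Fix a link and drop its indices. Let $r(m)=\min\{n:p(n)>m\}$ be the time at which step m becomes known to the holder of the cost. Since p is nondecreasing,

$$Dy(n)=\sum_{m:\,r(m)=n}s(m).$$

This is the only use of the order of the messages. It gives $\langle u,Dy\rangle=\langle u\circ r,s\rangle$, and therefore

$$\langle u,Dy\rangle=\langle g\circ q,A^*s\rangle+\langle g-g\circ q,A^*s\rangle+\langle u\circ r-u,s\rangle. \tag{5.13}$$

If the decision delay ranges over $[a,a']$, then $p(r(m)-1)\le m<p(r(m))$ shows that $r(m)-m\in[a+1,a'+1]$. Lemma 5.4 thus applies to r with $H=P+1$. It applies to q with $H=Q$, unless $Q=0$, in which case the middle term of (5.13) vanishes.

The two values of H sum to T, and the two ranges sum to B. By (5.11) and the inequality $\sqrt t+\sqrt{t'}\le\sqrt{2(t+t')}$, the last two terms of (5.13) total at most

$$\sqrt{2\psi(T,B)}\,[u]\,E_i\le\frac{[u]^2}{2L_i^k}+L_i^k\,\psi(T,B)\,E_i^2.$$

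The first terms of (5.13), summed over k, give

$$\langle\lambda_i,A^*s_i\rangle=\langle f_i,A^*s_i\rangle-E_i^2/\gamma_i.$$

Substitute these in (5.12). The terms $[u_i^k]^2$ cancel, leaving

$$\sum_i\Big(\frac1{\gamma_i}-\sum_kL_i^k\psi(T_i^k,B_i^k)\Big)E_i^2\le\sqrt2\sum_i\|f_i\|E_i.$$

By (5.10), $\|s\|\le c\|f\|$. Since $\psi>1$, we also have $\gamma_iL_i<1$, and Lemma 5.2 applies. ∎

Theorems 5.3 and 5.1 give the safe rules in parts (a) and (c) of Theorem 3.1. For part (b), take $\phi(T)=\psi(T,T)$. This completes the proof of Theorem 3.1.

## 6. Consequences for Organizational Design

With convex divisional costs, a supervisor need not slow down a well-connected division to accommodate a distant one. Each division can set its speed from its own couplings and round-trip times. The cost to the distant division depends on how communications are organized.

*Slow transmission and infrequent reporting have different prices.* The charge per link in (5.10) is of order $T+B\log T$. A constant travel time contributes only to T, while a long interval between reports contributes to B as well. The examples of Section 4 force charges of order T and $B\log B$, respectively. Since $B\ln T\le B\ln B+T$, the combined order cannot be improved.

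*Regularity in one direction is enough.* For large N, the organization of Theorem 4.1 converges with unchanged step-sizes if all decisions are reported at every step. It also converges if all derivatives are. Both statements follow from Theorem 5.3.

*Overtaken decisions should be discarded.* Suppose that each recipient keeps the most recently sent decision, rather than the most recently received one. No delay increases, and every $p^{ik}$ becomes nondecreasing. This raises the best local step-size by a factor of order $T/\log T$, a gain which a condition on delay bounds alone cannot detect.

## 7. Conclusions

For sums of smooth convex terms which attain their minimum, the round-trip times of other decision makers can be removed from the condition of Tsitsiklis and Athans. The price is a constant factor when one kind of message has constant delays, a logarithm when both delays vary and decisions arrive in order, and a further factor of T for arbitrary schedules. Quadratic examples show that each price is necessary.

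The factor of four in Theorem 3.1(b) remains open. The polling example uses a number of decision makers which grows with T, and we have not determined the best in-order rule for an organization of fixed size. Rates of convergence are also left open.
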